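# Sorting Once or at Every Node: Rates for Regression Trees with High-Cardinality Categorical Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression tree can sort the levels of a categorical feature by mean response once, before it is grown (target encoding), or afresh in every node, as CART does. Which method is more accurate has been debated on empirical grounds. We compare their worst-case rates for functions that are monotone in unknown orderings of the levels. Suppose there are $d\ge2$ features, $n$ levels per feature and $N\le n^{1+2/d}$ observations. Up to subpolynomial factors, the best target-encoded tree has absolute and squared error $(n/N)^{1/2}$. For trees that re-sort on a fresh batch at each depth, the optimal absolute error is $(n/N)^{1/(d+1)}$, and CART attains this rate even without batches. In squared error, such trees beat target encoding if and only if $d=2$. In that case their optimal rate is $(n/N)^{2/3}$, and the CART criterion achieves $(n/N)^{4/7}$.

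## 1 Introduction

Features with many unordered levels, such as user or product identifiers, are common in tabular data. A feature with $n$ levels admits $2^{n-1}-1$ binary splits, and tree methods avoid this search in two ways. CART [BFOS84] sorts the levels by their mean response in the current node and cuts the sorted list, which yields the best split by a theorem of Fisher [Fis58]. Target encoding [Mic01], which underlies CatBoost [PGV+18], sorts the levels in advance and then treats the feature as numerical.

Each method has an apparent advantage. Re-sorting can detect differences between levels that are visible only locally, whereas target encoding estimates the order from far more data. Wright and König [WK19] found in experiments that sorting once is competitive with re-sorting, and Prokhorenkova et al. [PGV+18] advocate encoding. Bayer and Zouzias [BZ20] suggest that it may be suboptimal for deep trees. To our knowledge, no theorem separates the rates of the two methods, and no rate is known for categorical CART when the number of levels grows.

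**Related work.** Existing guarantees for greedy trees concern ordered or binary features. They cover additive models [KT24], functions with sufficient impurity decrease [CVFL22, MW23], structured smooth functions [XCT26], and monotone Boolean functions [BLT20]. Globally optimized trees have also been analyzed for ordered features [CG21, XGT26]. For categorical features, there are VC bounds [LLM22] and benchmarks of encoders [PPTB22]. Re-sorting raises two new difficulties: each split fits as many parameters as there are levels, and noise makes the cells interleave in the true order.

Our function class comes from the literature on permutation-based models [SBGW17, PS22]. For $d=2$ and $N=n^2$, the minimax squared error is about $n^{-1}$, and sorting by marginal sums gives $n^{-1/2}$ [CM19]. Specialized algorithms achieve $n^{-3/4}$ [MPW20] and $n^{-5/6}$ [LM20, PCV24]. We study general-purpose trees and do not improve on these algorithms.

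Our proofs use three devices from Mao et al. [MPW20]. On any block, the $\ell_1$ distance between two rows equals the difference of their partial sums. A squared error can be bounded by an oscillation times an $\ell_1$ error. Finally, sample splitting decouples the choice of a block from the sums computed on it. A Boolean form of the first identity is central to [BLT20].

**Contributions.** We prove lower bounds for both families of trees that allow arbitrary selection and stopping rules. We then analyze CART with a BIC-type stopping rule, along with a variant that selects features by their range. Together, these results determine when re-sorting beats encoding, for every $d\ge2$ and every loss between absolute and squared error.

**Organization.** Section 2 defines the model, Section 3 states the results, and Section 4 lists what remains open. Proofs are in Appendix A.

**Notation.** Let $[n]=\{1,\dots,n\}$, $\kappa=n/N$ and $L=\log N$. The constants $c,C,C_0,\dots$, and those implicit in $\lesssim$, depend only on $d$.

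## 2 Background and problem setup

### 2.1 Observation model

Fix $d\ge2$ and let $N\ge n\ge3$. We observe $N$ independent copies of $(X,Y)$, where $X$ is uniform on $[n]^d$, $Y\in[0,1]$, and $f(x)=\mathbb E[Y\mid X=x]$. We assume that $f$ becomes non-decreasing in every coordinate after an unknown relabeling of the levels of each feature. Let $\mathcal P$ denote the set of all such distributions.

### 2.2 Two families of trees

A *box* is a set $R=A_1\times\dots\times A_d$ with non-empty $A_j\subseteq[n]$. Its sides, volume and cross-sections are
$$w_j(R)=|A_j|/n,\qquad p(R)=\prod_j w_j(R),\qquad s_j(R)=p(R)/w_j(R).$$
A *split* divides one set $A_j$ into two non-empty parts. A tree splits $[n]^d$ recursively and predicts a constant on each leaf.

To *sort* levels means to list them by average response, with ties broken at random. Empty averages are set to $0$. A *cut* splits a sorted list into a lower and an upper part.

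**Definition 2.1 (Encoded tree).** Sort the levels of each feature once, using the first $N_1$ observations for a fixed $N_1\in[N/2,N]$. An encoded tree is any tree whose splits are cuts of these lists and each of whose leaves contains an observation. Its cuts and predictions may depend arbitrarily on all the data.

**Definition 2.2 (Re-sorting tree).** Divide the sample into $D$ batches of size $N_0=\lfloor N/D\rfloor$, one for each depth $0,\dots,D-1$. A node sees the observations of its batch that fall in it. It either stops and predicts a constant, or chooses a feature, sorts its levels and cuts the list. These choices may be arbitrary randomized functions of what the node sees, but they may not depend on the names of the levels.

Fresh observations at each node are also used by streaming trees [DH00]. Two of our results, Theorems 3.1(c) and 3.3(a), cover trees that reuse the whole sample at every depth.

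### 2.3 Error metrics

For $q\in[1,2]$, let
$$\mathcal L_q=n^{-d}\sum_{x\in[n]^d}|\hat f(x)-f(x)|^q .$$
Thus $\mathcal L_1$ is the absolute error and $\mathcal L_2$ is the squared error.

## 3 Main results

Table 1 summarizes the results.

| Loss | Best encoded tree | Best re-sorting tree | CART with batches |
|---|---|---|---|
| $\mathcal L_1$, $d\ge2$ | $1/2$ | $1/(d+1)$ | $1/(d+1)$ |
| $\mathcal L_2$, $d=2$ | $1/2$ | $2/3$ | at least $4/7$ |
| $\mathcal L_2$, $d\ge3$ | $1/2$ | in $[\frac{d}{d^2-1},\frac2{d+1}]$ | at least $1/(d+1)$ |

*Table 1: The exponent $\alpha$ in the worst-case error $\kappa^{\alpha+o(1)}$, for $N=n^a$ with $1<a<1+2/d$ and $D=N^{o(1)}$. Larger is better.*

### 3.1 Statistical limits of the two families

**Theorem 3.1.** *Suppose that $CLn\le N\le n^2/(CL)$ for a sufficiently large $C$, and let $q\in[1,2]$.*

*(a) Every encoded tree satisfies $\sup_{\mathcal P}\mathbb E\,\mathcal L_q\ge c\,\kappa^{1/2}$.*

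*(b) Every re-sorting tree with $D\le N/(CLn)$ batches satisfies*
$$\sup_{\mathcal P}\mathbb E\,\mathcal L_q\ge c\,(DL)^{-q/2}\kappa^{q/(d+1)}.$$

*(c) Consider any tree, however it is built from the full sample, in which each node sends all levels unobserved in that node to the same child. Then $\sup_{\mathcal P}\mathbb E\,\mathcal L_q\ge c\,\kappa^{q/(d-1)}$.*

The families fail for different reasons. Part (a) uses a jump along a staircase, whose neighboring levels are shuffled by the encoding. Parts (b) and (c) use a linear function. Once a node is narrow in $d-1$ features, too few observations remain to sort the last one.

### 3.2 Efficient algorithms

#### 3.2.1 Sorting once

**Algorithm 1 (CART on binned encodings)**

- Step 1: Sort each feature using the first $\lceil N/2\rceil$ observations. Divide each list into $K=\lfloor N^{1/(d+2)}\rfloor$ consecutive bins whose sizes differ by at most one.
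- Step 2: On the remaining observations, grow CART with cuts between bins, as long as some cut leaves observations on both sides. Predict the leaf averages.

**Proposition 3.2.** *If $N\le n^{d+2}$, then Algorithm 1 satisfies $\sup_{\mathcal P}\mathbb E\,\mathcal L_q\lesssim (L\kappa)^{1/2}+N^{-1/(d+2)}$ for all $q\in[1,2]$.*

The proof follows the familiar analysis of sorting by marginal sums [CM19, PS22]. The first term dominates when $N\le n^{1+2/d}$, and it matches Theorem 3.1(a).

#### 3.2.2 CART with categorical splits

**Algorithm 2 (CART with threshold $\lambda$).** At each node $R$:

- Step 1: Sort the levels of every feature. Among cuts between distinct averages, find the one that most decreases the residual sum of squares.
- Step 2: Make this cut if the decrease exceeds $\lambda\max_j|A_j|$. Otherwise, stop and predict the average response in $R$.

By Fisher's theorem, the cut in Step 1 is optimal among all splits of $R$.

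**Theorem 3.3.** *Let $C_1$ be a sufficiently large constant. For every distribution in $\mathcal P$, each of the following holds with probability at least $1-1/N$.*

*(a) Algorithm 2, run on the full sample at every depth with $\lambda=C_1L$, satisfies*
$$\mathcal L_1\lesssim L^{13}\kappa^{1/(d+1)}.$$

*(b) Algorithm 2, run with $D=\lceil C_1L^3\rceil$ batches and $\lambda=C_1D^2L$, satisfies $\mathcal L_1\lesssim L^{16}\kappa^{1/(d+1)}$. If $d=2$, it also satisfies*
$$\mathcal L_2\lesssim e^{C\sqrt L\log L}\,\kappa^{4/7}.$$

No smoothness or sufficient impurity decrease is assumed, and the splits need not be balanced.

#### 3.2.3 Selecting the feature by its range

The CART criterion gives little weight to a few extreme levels, which can hide a tall corner of the function. The next algorithm selects the feature by a maximum-type statistic, as in conditional inference trees [HHZ06]. Define
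$$\rho=\frac{\lambda n}{N_0},\qquad \tau(R)^2=\frac{\lambda\max_j|A_j|}{N_0\,p(R)}=\frac{\rho}{\min_j s_j(R)}. \tag{3.1}$$

**Algorithm 3 (range selection).** At each node $R$:

- Step 1: For every feature, compute the range of its level averages. If all ranges are at most $\tau(R)$, stop and predict the average response.
- Step 2: Otherwise, sort the feature with the largest range. Make any cut that leaves at least a quarter of its levels on each side, for instance the best such cut under the CART criterion.

**Theorem 3.4.** *Run Algorithm 3 with $D=2+\lceil d\log_{4/3}n\rceil$ batches and $\lambda=C_1D^2L$. For every distribution in $\mathcal P$, with probability at least $1-1/N$,*
$$\mathcal L_q\lesssim L^5\kappa^{q/(d+1)}\qquad\text{for all }1\le q\le \frac d{d-1}.$$

This matches Theorem 3.1(b) up to logarithmic factors, and it includes squared error when $d=2$. Comparing the exponents $q/(d+1)$ and $1/2$ gives our main conclusion.

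**Corollary 3.1.** *In the regime of Table 1, and for $q\in[1,2]$, the best re-sorting tree has a larger exponent than the best encoded tree if and only if $d=2$ and $q>3/2$. It has a strictly smaller exponent whenever $q<(d+1)/2$.*

**Example: $d=2$ and $N=n^{3/2}$.** Ignoring subpolynomial factors, every encoded tree has worst-case squared error at least $n^{-1/4}$. CART with batches achieves $n^{-2/7}$, and Algorithm 3 achieves $n^{-1/3}$. In absolute error the ranking reverses: encoding achieves $n^{-1/4}$, while re-sorting is limited to $n^{-1/6}$. ♣

## 4 Discussion

Neither way of sorting dominates the other. In the worst case, re-sorting helps with two features under squared error, whereas encoding is better under absolute error or with four or more features. Several questions remain:

1. What is the exact squared-error exponent of re-sorting trees for $d\ge3$? For $d=3$, we show that they cannot beat encoding, but not that they match it.
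2. What is the exact squared-error exponent of CART for $d=2$, and does it exceed $1/2$ without batches? Our proof of the exponent $4/7$ needs batches, as does Theorem 3.1(b).
3. What happens for ensembles, or for dependent and non-uniform features? Our results concern single trees under the uniform design.

## Appendix A Proofs of main results

Except in Section A.2.1, we label the levels so that $f$ is non-decreasing. When the full sample is used at every depth, we set $N_0=N$ in (3.1).

### A.1 Preliminary lemmas

For a box $R$, we use the following notation.

- The mean of $f$ over $R$ is $f_R$, and the mean of $|f-f_R|$ is $v(R)$.
- The mean of $f$ over $\{x\in R:x_j=a\}$ is $m_j^R(a)$. The range of these level means over $a\in A_j$ is $r_j(R)$.
- A split whose children have volume fractions $t$ and $1-t$, and means that differ by $\Delta\ge0$, has *score* $g=\sqrt{t(1-t)}\,\Delta$. Its *empirical score* $\hat g\ge0$ is defined by requiring that $N_0p(R)\hat g^2$ be the decrease in residual sum of squares.
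- The largest score of a split of $R$ is $G(R)$, with $G(R)=0$ for a single point.

Algorithm 2 splits $R$ exactly when $\max\hat g>\tau(R)$. Define the noise levels
$$\delta_j(R)^2=\frac{C_0Ln}{N_0s_j(R)},\qquad \delta(R)=\max_j\delta_j(R).$$
The ratio $\Lambda=\tau(R)/\delta(R)=\sqrt{\lambda/(C_0L)}$ does not depend on $R$. We take $C_1$ large enough that $\Lambda\ge12$, and that $\Lambda\ge12D$ when batches are used.

**Lemma A.1.** *For a suitable $C_0$, the following hold together with probability at least $1-1/N$.*

*(a) For every batch and every box $R$, the average response in $R$ is within $\delta(R)$ of $f_R$, and $|\hat g-g|\le\delta(R)$ for every split of $R$.*

*(b) At every node $R$ of a re-sorting tree, each level average of feature $j$ is within $\delta_j(R)$ of its mean. Each level of feature $j$ is observed if $\delta_j(R)<1$.*

*Proof.* Fix a set $S$ and $u\ge1$. Let $N_S$ and $\bar y_S$ be the count and average response in $S$, and let $\nu_S=\mathbb EN_S$. By the Bernstein and Hoeffding inequalities, with probability at least $1-4e^{-u}$,
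$$|\sqrt{N_S}-\sqrt{\nu_S}|\lesssim\sqrt u,\qquad \sqrt{N_S}\,|\bar y_S-f_S|\le\sqrt u .$$
Since $|\bar y_S-f_S|\le1$, these imply $\sqrt{\nu_S}\,|\bar y_S-f_S|\lesssim\sqrt u$.

There are at most $n^{dk}$ boxes with $\max_j|A_j|=k$, so we may take a union bound with $u=CkL$. For a split into $S$ and $S'$, we have
$$\sqrt{N_0p(R)}\,\hat g=h(\sqrt{N_S},\sqrt{N_{S'}})\,|\bar y_S-\bar y_{S'}|,\qquad h(x,y)=\frac{xy}{\sqrt{x^2+y^2}} .$$
The same formula with population quantities gives $g$. The function $h$ is 1-Lipschitz in each argument and at most $\min(x,y)$, which proves (a).

For (b), condition on the earlier batches. This fixes the at most $n^d$ nodes of a given depth. Apply the bounds with $u=CL$ to each level of each node. ∎

Part (b) also applies to the initial sort of an encoded tree, with $N_0=N_1$.

**Lemma A.2.** *Let $R$ be a box, let $j$ be a feature, and write $G=G(R)$.*

*(a) For levels $a<b$, the mean of $|f(b,\cdot)-f(a,\cdot)|$ over the cross-section of $R$ equals $m_j^R(b)-m_j^R(a)$. The quantity $s_j(R)\{m_j^R(b)-m_j^R(a)\}$ is non-negative, and it is additive under splits of other features.*

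*(b) The variance of $m_j^R$ over $A_j$ is at most $CLG^2$.*

*(c) If $Q\subseteq R$ is obtained by keeping a fraction $t\in(0,1]$ of the levels of feature $j$, then $|f_Q-f_R|\le G/\sqrt t$, and the mean of $|f-f_R|$ over $Q$ is at most $CG/\sqrt t$.*

*Proof.* Part (a) follows from monotonicity. Next, $|f_Q-f_R|=(1-t)\Delta\le G/\sqrt t$. Apply this to the top $i$ of the $k=|A_j|$ levels. It shows that the $i$-th largest level mean is at most $f_R+G\sqrt{k/i}$, and a symmetric bound holds for the $i$-th smallest. This proves (b). It also shows that $|m_j^R-f_R|$ averages to at most $4G/\sqrt t$ over any $tk$ levels.

Now resample the coordinates of a uniform point of $R$ one at a time. By (a), each step changes $f$ by at most $8G$ on average, so $v(R)\le8dG$. Finally, resample only coordinate $j$ of a uniform point of $Q$, drawing from $A_j$. The result is uniform on $R$, and $f$ changes by at most $8G/\sqrt t$ on average. This proves (c). ∎

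The next lemma shows that noisy cuts nearly conserve the total variation $T_j(R)=s_j(R)r_j(R)$.

**Lemma A.3.** *On the event of Lemma A.1, suppose that a re-sorting tree cuts feature $j$ only at nodes with $r_j(R)\ge2D\delta(R)$. Then the sum of $T_j$ over all nodes is at most $eD$.*

*Proof.* By Lemma A.2(a), $T_j$ is additive under splits of other features. After a cut of feature $j$, no level mean in the lower child exceeds one in the upper child by more than $2\delta(R)$. The ranges of the children therefore sum to at most $r_j+2\delta\le(1+1/D)r_j$. Since $T_j\le1$ at the root, the sum at each depth is at most $e$. ∎

### A.2 Proof of Theorem 3.1

We use Bernoulli responses with means in $[1/4,3/4]$. The Kullback–Leibler (KL) divergence between two such responses is at most $16/3$ times the squared difference of their means.

#### A.2.1 Proof of part (a)

Let $b=4\lfloor c_0n\sqrt\kappa\rfloor$ for a small constant $c_0$, and let $K=\lfloor n/b\rfloor$. For each of the first two features, form blocks $1,\dots,K$ of $b$ levels, and put the remaining levels in block $0$. Write $\beta(a)$ for the block of level $a$, and give each level an independent fair bit.

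Set $f(x)=3/4$ if $\beta(x_1)+\beta(x_2)>K+1$, or if equality holds and both bits are $1$. Set $f(x)=1/4$ otherwise. This function is monotone when levels are ordered by block and then by bit. It suffices to bound the risk averaged over the bits.

**The encoding mixes the bits.** Divide each full block into $b/4$ consecutive quadruples in the encoded order. A *patch* is the product of a quadruple in block $k$ of feature 1 and a quadruple in block $K+1-k$ of feature 2. It is *mixed* if both quadruples contain both bit values.

Condition on the bits of feature 2, on the pairs $(X_1,Y)$ used for encoding, and on the tie-breaking. This determines the list of feature 1. The likelihood factorizes over levels, so the bits of feature 1 are conditionally independent, with some means $\pi_a$.

Flipping one bit changes one level mean by at most $b/(2n)$. This changes the law of the pairs by KL divergence at most $\frac{16}{3\kappa}(b/2n)^2\lesssim c_0^2$. Pinsker's inequality gives $\mathbb E|\pi_a-1/2|\le1/32$ for small $c_0$.

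A quadruple has equal bits with conditional probability at most $1/8+\sum_a|\pi_a-1/2|$, where the sum is over its four levels. In each block, the expected fraction of such quadruples is therefore at most $1/4$. The same holds for feature 2. Hence the expected number of mixed patches is at least $Kb^2/32\ge nb/64$.

**Few patches can be fitted.** Work on the event of Lemma A.1. Levels whose blocks differ by at least $\ell=\lceil C\sqrt L\rceil$ are then sorted correctly. Fix $x_3,\dots,x_d$. The leaves induce a partition of $[n]^2$ into rectangles $I\times J$, where $I$ and $J$ are intervals of the sorted lists. Each rectangle contains the projection of an observation.

Call a mixed patch *fitted* if $|\hat f-f|<1/4$ throughout it. Charge a fitted patch to a rectangle containing one of its entries with $f=3/4$. This rectangle contains no entry of the patch with $f=1/4$. Thus an end of $I$ divides the first quadruple, and an end of $J$ divides the second. Each end divides at most one quadruple per block, and it does so in at most $\ell$ blocks. A rectangle is therefore charged at most $4\ell$ times.

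Consider the band $Z=\{|\beta(x_1)+\beta(x_2)-K-1|\le4\ell\}$, which has at most $9\ell nb$ entries. A charged rectangle contains a point $(a,a')$ with $\beta(a)+\beta(a')=K+1$. There are two cases.

- The interval $I$ contains a level at least $2\ell$ blocks from $a$, or $J$ contains one at least $2\ell$ blocks from $a'$. That interval then contains the whole block at distance $\ell$, so the rectangle has at least $b$ entries in $Z$. There are at most $9\ell n$ such rectangles.
- Otherwise, the rectangle lies in $Z$. The number of such rectangles is at most the number of observations projecting into $Z$, whose mean is at most $9\ell Nb/n$.

Including the failure event, the expected number of fitted patches is at most
$$36\ell^2(n+Nb/n)+nb/N .$$
Our assumptions on $N$ make this at most $nb/128$. Every other mixed patch contains an error of at least $1/4$, and patches are disjoint. Hence $\mathbb E\,\mathcal L_q\gtrsim b/n\gtrsim\sqrt\kappa$. ∎

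#### A.2.2 Proof of part (b)

Let $f(x)=\frac14+\frac{x_1+\dots+x_d}{2dn}$. For $w<1$, call a node *critical* if some feature $j$ has $w_j>w$ and $s_j\le w^{d-1}$. On each path from the root, select the first node that is critical or a leaf. The selected nodes partition $[n]^d$.

A node with exactly one side larger than $w$ is critical, and a split changes only one side. Hence each selected node $R$ has a feature $j$ with $w_j>w$. If $R$ is critical, we take $j$ as in the definition.

Set $w^{d+1}=C_2DL\kappa$ for a large constant $C_2$. Our assumptions give $8/n\le w<1$. Call $R$ *regular* if $A_j$ contains at least $|A_j|/2$ consecutive integers.

On the event of Lemma A.1, every selected node is regular. Indeed, its proper ancestors have $s_j>w^{d-1}$, and so $\delta_j\le w/(32d)$. At each of them, levels more than $wn/8$ apart are sorted correctly. Any level lying between $\min A_j$ and $\max A_j$, at distance more than $wn/8$ from both, has therefore followed them at every cut. It thus belongs to $A_j$.

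Let $h=\lfloor n(\kappa/w^{d-1})^{1/2}\rfloor$, so that $1\le h\le wn/4$. A regular node has at least $|A_j|/4$ pairs of levels of the form $(a,a+h)$. Fix such a pair and a point $z$ of the cross-section.

Suppose that $R$ is critical, and condition on the batches and randomness used by its proper ancestors. The subtree below $R$ uses only fresh observations in $R$. Exchanging the names $a$ and $a+h$ changes their law by KL divergence at most
$$\frac{16}{3}\cdot\frac{2Ns_j}{n}\Big(\frac h{2dn}\Big)^2\le\frac23 .$$
The tree ignores names, so the conditional laws of $\hat f(a,z)$ and $\hat f(a+h,z)$ are within total variation distance $1/\sqrt3$. The true values differ by $h/(2dn)$. The expected losses at the two points therefore sum to at least $c(h/n)^q$.

If $R$ is a non-critical leaf, the same bound holds deterministically, because the two predictions coincide. Summing over pairs and regular selected nodes gives
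$$\mathbb E\,\mathcal L_q\gtrsim(h/n)^q\gtrsim\big(w/\sqrt{DL}\big)^q ,$$
which proves the claim. ∎

#### A.2.3 Proof of part (c)

Use the same function and the same selection of nodes, now with $w^{d-1}=\kappa/4$. In a critical node with $N_R$ observations, the points whose level of feature $j$ is observed have volume at most $N_Rs_j/n$. These volumes sum to at most $Nw^{d-1}/n=1/4$. Thus the selected critical nodes in which more than half of $A_j$ is observed have total volume at most $1/2$.

In every other selected node, $\hat f(\cdot,z)$ is constant on at least half of $A_j$ for each $z$. This holds either because the node is a leaf or because its unobserved levels travel together. On any $wn/2\ge2$ or more levels, $f(\cdot,z)$ is at mean distance at least $cw$ from every constant. Hence $\mathcal L_q\gtrsim w^q$. ∎

### A.3 Proof of Proposition 3.2

With probability at least $1-C/N$, every cell of the $K^d$ grid contains an observation from the second half. The leaves are then exactly the cells, and the expected error of their averages is at most $C(K^d/N)^{1/2}\lesssim1/K$.

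To bound the bias, resample each coordinate of a uniform point within its bin, one coordinate at a time. By Lemma A.2(a), step $j$ changes $f$ on average by the mean absolute difference between the global means of two levels in one bin. On the event of Lemma A.1, this difference is at most $C\sqrt{L\kappa}$ plus the range of the level averages in that bin. These ranges sum to at most $1$, and each bin has probability at most $2/K$. The bias is therefore at most $C(\sqrt{L\kappa}+1/K)$. Finally, $\mathcal L_q\le\mathcal L_1$. ∎

### A.4 Proof of Theorem 3.3

Work on the event of Lemma A.1. At an internal node $P$, write $g$ and $\Delta$ for the score and mean difference of the chosen split. Then
$$g\ge\tau(P)/2,\qquad G(P)\le g+2\delta(P)\le2g\le\Delta . \tag{A.1}$$
A node $R$ at which Step 2 stops has $G(R)\le2\tau(R)$. If $Q$ is a child of $P$ with volume fraction $t$, then $\delta(Q)\le\delta(P)/\sqrt t$. Together with Lemma A.2(c), this gives
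$$\delta(Q)\le2\Delta/\Lambda,\qquad v(Q)\lesssim\Delta . \tag{A.2}$$

#### A.4.1 Depth of the tree

**Lemma A.4.** *The depth is at most $H=\lceil CL^3\rceil$, where $C$ does not depend on $C_1$.*

*Proof.* At each internal node, $\gamma=pg^2\ge\lambda/(4N_0)\ge1/N$. In particular, $p\ge1/N$. A path can thus be divided into $O(L)$ stretches $R_1\supset\dots\supset R_{k+1}$ with $p(R_{k+1})>p(R_1)/2$.

Suppose that step $i$ of a stretch discards the set $S_i$ of levels of feature $j$. By Lemma A.2(a), differences of level means in $R_i$ are at most twice those in $R_1$. Write $A$ and $m$ for the levels and level means of feature $j$ in $R_1$. Jensen's inequality gives
$$\gamma_i\le\frac{16\,p(R_1)}{|A|^2}\sum_{a\in S_i}\sum_{b\in A}\{m(a)-m(b)\}^2 .$$
The discarded sets of one feature are disjoint. Lemma A.2(b) and (A.1) therefore yield
$$\sum_{i=1}^k\gamma_i\lesssim L\,p(R_1)G(R_1)^2\lesssim L\gamma_1 .$$
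The same argument applies from any starting index. So the tail sums $\sum_{l=i}^k\gamma_l$ shrink by a factor $1-c/L$ at each step. They lie between $1/N$ and $CL$, whence $k\lesssim L^2$. ∎

In particular, for large $C_1$ the tree in part (b) never runs out of batches.

#### A.4.2 Absolute error

Let $w=\rho^{1/(d+1)}$. We show that $\mathcal L_1\lesssim H^4w$, which gives both claims about $\mathcal L_1$. We may assume that $w<1/2$.

Call a node $B$, created by splitting feature $j$, *marked* if $w_j(B)\le2w$ and its sibling has volume fraction at least $1/(2H)$. Call a node *thick* if neither it nor any ancestor is marked. Every side of a thick node is at least $2w(1-\frac1{2H})^H\ge w$, and so $\tau\le w$ there.

By Lemma A.2(c), thick leaves contribute at most $Cw$ to $\mathcal L_1$. The rest of the space is partitioned by the marked children of thick nodes.

**Error below a marked node.** Let $B$ be such a child, with parent $P$. Any disjoint boxes $R\subseteq B$ satisfy
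$$\sum_R p(R)v(R)\le2p(B)v(B). \tag{A.3}$$
This controls the bias of the leaves in $B$.

Their estimation error is at most $\sum p(R)\delta(R)$. Designate a smaller child at every split. From each leaf, climb until reaching $B$ or a smaller child. This map is injective, and $p\delta$ does not decrease along the climb. By (A.2), the smaller child $Q$ of a node $P'$ satisfies
$$p(Q)\delta(Q)\le p(Q)\Delta(P')\le p(P')v(P').$$
Applying (A.3) at each depth, and then (A.2) to $B$, we find that $B$ contributes at most
$$CH\,p(B)\Delta(P) \tag{A.4}$$
to $\mathcal L_1$.

**A truncated variation.** Let $\mu_1\le\dots\le\mu_k$ be the level means of feature $j$ in a box $R$. Define
$$\Phi_j(R)=\frac{s_j(R)}n\sum_{i=1}^{k-1}\min(i,\,k-i,\,2wn)\,(\mu_{i+1}-\mu_i).$$
Up to a constant, the level means are a sum of steps of heights $\mu_{i+1}-\mu_i$. After centering, the unit step at $i$ sums over any set $S$ to at most $\min(i,k-i,|S|)$ in absolute value. Take $R=P$, let $S$ be the levels of $B$, and let $t$ be its volume fraction. Then
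$$p(B)\Delta(P)\le2H\,p(P)\,t(1-t)\Delta(P)\le2H\,\Phi_j(P). \tag{A.5}$$

It remains to sum $\Phi_j$ over the thick nodes. At the root, $\Phi_j\le2w$. By Lemma A.2(a), $\Phi_j$ is additive under splits of other features. It is subadditive under a cut of feature $j$ in the true order, since each gap appears in at most one child, with no larger weight.

Now consider an actual cut of feature $j$ at a thick node $R$. Let $S$ be the levels of the child with the larger mean, and let $S^*$ be the true top $|S|$ levels. The split at $S^*$ has score at most $G(R)$, so (A.1) gives
$$\sum_{a\in S^*}m_j^R(a)-\sum_{a\in S}m_j^R(a)\le k\sqrt{t(1-t)}\,\{G(R)-g\}\le k\,\delta(R).$$
Pair the levels of $S\setminus S^*$ with those of $S^*\setminus S$. Exchanging them moves the level means of each child by at most $k\delta(R)$ in $\ell_1$. Sorting is a contraction in $\ell_1$, and summation by parts shows that $\Phi_j$ is $(s_j/n)$-Lipschitz in the sorted means. The actual cut therefore increases the total of $\Phi_j$ by at most $2p(R)\delta(R)\le p(R)w$.

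It follows that the thick nodes of one depth have total $\Phi_j$ at most $(H+2)w$. Summing over depths and using (A.4) and (A.5) gives $\mathcal L_1\lesssim H^4w$. ∎

#### A.4.3 Squared error for two features

Now let $d=2$, with batches, and write points as $(x,y)$. We may assume that $\rho<1$. By (A.1), the feature that is cut has $r_j\ge\Delta\ge\tau$, so Lemma A.3 applies. We also need to know that CART does not cut through a large plateau.

**Lemma A.5.** *At every cut, at least $1/100$ of the levels of the upper child lie above all levels of the lower child in the true order. The symmetric statement holds for the lower child.*

*Proof.* All levels are observed, because $\delta\le2g/\Lambda<1$. Each level average in the lower child is at most the midpoint of the two child averages. Otherwise, moving that level would reduce the residual sum of squares.

Let $f_+$ be the mean of the upper child. By Lemma A.1 and (A.2), it is the larger child mean, and all level means in the lower child are at most
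$$f_+-\Delta/2+3\Delta/\Lambda\le f_+-\Delta/4 .$$
Let $S$ be the set of levels whose means exceed $f_+-\Delta/4$. These lie above all levels of the lower child. Suppose that $S$ is a fraction $\sigma$ of the upper child, which is a fraction $t$ of the parent $P$. Lemma A.2(c) and (A.1) give
$$(1-\sigma)\frac\Delta4\le\sigma(f_S-f_+)\le\sigma(f_S-f_P)\le\frac{\sigma G(P)}{\sqrt{\sigma t}}\le2\sqrt\sigma\,\Delta .$$
Hence $\sigma\ge1/100$. ∎

By symmetry, it suffices to consider leaves with $w_2\le w_1$. For these, $\tau^2=\rho/w_2$. Such a leaf contributes at most $p\{\operatorname{Var}_R(f)+\tau^2\}$ to $\mathcal L_2$. We bound the part of the variance coming from $(f-f_R)_+$, since the negative part is symmetric.

For any box $R$, let $\psi_R(x)$ be the mean of $|f(x,y)-f_R|$ over $y\in A_2$. Write $\|\cdot\|_R$ for the root mean square over $x\in A_1$. Resampling $x$ as in Lemma A.2 gives $\psi_R(x)\le|m_1^R(x)-f_R|+CG(R)$, and so
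$$\|\psi_R\|_R\lesssim\sqrt L\,G(R). \tag{A.6}$$
If at least a fraction $u$ of the levels in $A_2$ are at or above $y$, then monotonicity gives
$$f(x,y)-f_R\le\psi_R(x)/u. \tag{A.7}$$

**Case 1: leaves with $w_2>\rho^{1/7}$.** Consider a level $y$ with exactly a fraction $u$ of $A_2$ at or above it. By (A.6) and (A.7), the mean of $(f(x,y)-f_R)_+^2$ over $x$ is at most $CLG^2/u^2$. By monotonicity and Lemma A.2(c), it is also at most $CG/\sqrt u$. Therefore
$$\operatorname{Var}_R(f)\lesssim L\int_0^1\min\Big(\frac{G^2}{u^2},\frac G{\sqrt u}\Big)\,du\lesssim LG^{4/3}.$$
Since $G\le2\tau\le2\rho^{3/7}$, these leaves contribute at most $CL\rho^{4/7}$.

**Case 2: leaves with $w_2\le\rho^{1/7}$.** These leaves satisfy
$$p(R)\tau(R)=w_1\sqrt{\rho w_2}\le\rho^{4/7}w_1(R). \tag{A.8}$$
We first bound the terms $p\tau^2$. Let $P'$ be the last ancestor of $R$ that cuts feature 2, and let $t$ be the fraction of its child containing $R$. By (A.1),
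$$r_2(P')\ge\Delta(P')\ge\frac{\tau(P')}{2\sqrt t}\ge\frac{\tau(R)}2 .$$
The leaves assigned to one child of $P'$ have disjoint sets $A_1$. Hence $\sum_Rw_1\tau\le4\sum_{P'}T_2(P')\lesssim D$ by Lemma A.3. By (A.8), $\sum_Rp\tau^2\lesssim D\rho^{4/7}$.

For the variance, let $\varepsilon=e^{-\sqrt L}/100$. Define the *anchor* of $R$ to be its deepest ancestor $P$ that cuts feature 2 and has at least a fraction $\varepsilon$ of $A_2(P)$ at or above $\max A_2(R)$. Set
$$e_R(x)=\psi_P(x)/\varepsilon+|f_P-f_R|,$$
or $e_R\equiv1$ if $R$ has no anchor. Applying (A.7) to $P$ shows that $(f-f_R)_+\le e_R(x)$ on $R$. The Cauchy–Schwarz inequality, (A.6) and (A.8) then give
$$\frac1{n^2}\sum_{(x,y)\in R}(f-f_R)_+^2\le p(R)\|\psi_R\|_R\|e_R\|_R\lesssim\sqrt L\,\rho^{4/7}\,w_1(R)\|e_R\|_R. \tag{A.9}$$

We claim that a line $\{x\}\times[n]$ meets at most $M=2(D+1)^{\sqrt L}$ leaves with a given anchor, and at most $M$ leaves with no anchor. The paths to these leaves branch only at cuts of feature 2. Consider a branching node other than the anchor. It fails the anchor condition for some leaf in its lower child. By Lemma A.5, its upper child therefore has fraction less than $100\varepsilon=e^{-\sqrt L}$.

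A path can enter at most $\sqrt L$ such upper children. It is determined by the depths at which it does so, together with its choice at the anchor. This proves the claim.

Fix an anchor $P$ and sum over the leaves anchored there. The claim, the Cauchy–Schwarz inequality, (A.6) and $G(P)\le r_2(P)$ give
$$\sum_Rw_1(R)\|\psi_P\|_R\le M\,w_1(P)\|\psi_P\|_P\lesssim M\sqrt L\,T_2(P).$$
Next, let $o_P(x)$ be the oscillation of $f(x,\cdot)$ over $A_2(P)$. Its mean over $A_1(P)$ is $r_2(P)$. The difference $|f_P-f_R|$ is at most the mean of $\psi_P+o_P$ over $A_1(R)$, so
$$\sum_Rw_1(R)|f_P-f_R|\le M\,w_1(P)\{v(P)+r_2(P)\}\lesssim M\,T_2(P).$$
Leaves with no anchor satisfy $\sum_Rw_1(R)\le M$. Summing over anchors with Lemma A.3 yields
$$\sum_Rw_1(R)\|e_R\|_R\lesssim MD\sqrt L/\varepsilon .$$
Combining this with (A.9), and recalling that $\rho\lesssim L^{10}\kappa$, completes the proof. ∎

### A.5 Proof of Theorem 3.4

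Work on the event of Lemma A.1, and assume that $\rho<1$. The cuts are balanced, so the tree does not run out of batches. Write $r(R)=\max_jr_j(R)$. A node that cuts feature $j$ has $r_j\ge\tau/2$ and $r\le2r_j$, so Lemma A.3 applies. A leaf has $r\le2\tau$.

**Error in one leaf.** Extend the restriction of $f$ to a leaf $R$ to a piecewise constant function $F$ on $(0,1)^d$, giving the levels of each feature equal widths. By monotonicity, its total variation is $\sum_jr_j(R)$. The Poincaré–Sobolev inequality for functions of bounded variation [AFP00, Chapter 3] states that
$$\Big\|F-\int F\Big\|_{L^{d/(d-1)}}\le C\,\mathrm{TV}(F).$$
Together with Lemma A.1(a), this shows that $R$ contributes at most $Cp(R)\tau(R)^q$ to $\mathcal L_q$.

**Thin nodes.** We claim that for every $w>0$,
$$\sum_{\text{nodes }R:\ \min_jw_j\le w}p(R)r(R)\lesssim D^2w. \tag{A.10}$$
This is immediate if $w\ge1$. Otherwise, each such node lies in a first node $B$ having a side at most $w$. The parent $P$ of $B$ cuts a feature $j$ with $w_j(P)\le4w$. Each quantity $p\,r_i$ is subadditive under all splits. The nodes of one depth inside $B$ therefore contribute at most
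$$\sum_ip(P)r_i(P)\le2d\,p(P)r_j(P)\le8dw\,T_j(P).$$
Summing over $P$ by Lemma A.3, and then over depths, proves (A.10).

The parent $P$ of a leaf $R$ satisfies $r(P)\ge\tau(P)/2\ge\tau(R)/4$. Applying (A.10) with $4w$ in place of $w$ gives
$$\sum_{\text{leaves }R:\ \min_jw_j\le w}p(R)\tau(R)\lesssim D^2w\qquad\text{for }w<1. \tag{A.11}$$

**Summing over scales.** Let $w_0=\rho^{1/(d+1)}$. Leaves whose sides all exceed $w_0$ have $\tau\le w_0$ and contribute at most $Cw_0^q$. For $i\ge0$, leaves whose smallest side lies in $(2^{-i-1}w_0,2^{-i}w_0]$ have $\tau\lesssim2^{i(d-1)/2}w_0$. By (A.11), they contribute at most
$$CD^2\,2^{-i}w_0\big(2^{i(d-1)/2}w_0\big)^{q-1}\le CD^2\,2^{-i/2}w_0^q ,$$
because $(d-1)(q-1)\le1$. Summing over $i$, and using $D\lesssim L$ and $\rho\lesssim L^4\kappa$, completes the proof. ∎
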